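# State Entropy Regularization Is Near-Optimally Robust to Unknown Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained with state entropy regularization have been observed to get past obstacles that were absent during training. Existing guarantees do not cover such perturbations. We prove one that does. Consider a finite MDP containing a *room*: an $n$-dimensional region of radius $R$ in which the dynamics are local, controllable and slowly varying. The dynamics may be stochastic, and the rest of the MDP is arbitrary. We show that the regularized optimal policy satisfies a mean value inequality: no position in the inner half of the room is visited much more often than the average position. If the dynamics are then changed arbitrarily on a set of radius $k$, the return drops by at most $R^{o(1)}(k/R)^{n-1}$, in polynomial-size tasks with horizon $O(R)$ and at any fixed nominal accuracy. The bound holds simultaneously for all locations and sizes, and it is additive over obstacles. It is optimal up to the factor $R^{o(1)}$. Policy entropy, at any temperature, can be defeated by one obstacle of radius $O(\sqrt R)$.

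## 1 Introduction

A policy is rarely deployed in exactly the environment it was trained in. Often the change is severe but local, as when an object is left on the agent's path. Regularization is an attractive defense because it needs no model of the change. It is known to be equivalent to robustness against certain reward perturbations [3, 4], and it gives some guarantees under transition perturbations [3, 5].

Ashlag et al. [1] studied this connection for the entropy of the state distribution [2]. They asked whether it provably protects against spatially localized perturbations, and their experiments with walls suggest that it does. Their kernel bound [1, Theorem 3.3], however, concerns a set that depends on the policy through the ratio of nominal to perturbed state distributions. A wall makes a visited state unreachable, so this ratio is infinite. They also showed that no nontrivial reward-independent regularizer represents kernel robustness exactly [1, Theorem 4.1]. The question behind the experiments therefore remained open: *how much can an unknown obstacle hurt a state-entropy-regularized policy?*

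High entropy alone does not answer it. Trajectories can be spread out almost all the time and still pass through one common point. This costs little entropy, yet an obstacle at that point stops them all. We must show that the *maximizer* never forms such a bottleneck in open space. This is a regularity theorem for the optimal state distribution.

Our contributions are as follows.

- Section 3 establishes robustness to obstacles.
  - Section 3.1 proves the mean value inequality. It holds in every dimension, for state entropy alone or together with policy entropy.
  - Section 3.2 derives a robust return guarantee for policy-independent uncertainty sets. It also covers approximate maximizers.
  - Section 3.3 shows that the dependence on obstacle size is optimal among all policies, and that policy entropy does not achieve it.
- Section 4 shows that a geometric assumption is necessary, and states what remains open.

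Section 5 discusses related works. Appendix A contains all proofs.

## 2 Preliminaries

**Notation.** We write $\mathcal H$ for Shannon entropy and $|x|$ for the sup norm on $\mathbb Z^n$. The cube of radius $k$ around $x$ is $B(x,k)=\{x'\in\mathbb Z^n:|x'-x|\le k\}$. The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line.

**Standard RL.** We consider an MDP with $S$ states, $A$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$, a fixed initial distribution and discount $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$. The state distribution and the return are normalized:
$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s),\qquad \mathcal J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge 0}\gamma^t r(s_t,a_t).$$

**Entropy-regularized RL.** For $\alpha>0$ and $\tau\ge0$, let $\pi^*$ be any stationary policy maximizing
$$\mathcal F(\pi)=\mathcal J(\pi)+\alpha\,\mathcal H(d^\pi)+\tau\,\mathbb E_{s\sim d^\pi}\mathcal H(\pi(\cdot|s)).$$
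The choices $\tau=0$ and $\tau=\alpha$ give the state entropy and state-action entropy objectives of [1]. The nominal cost of regularizing is at most $\alpha\log S+\tau\log A$.

**Robust RL with obstacles.** An obstacle is a set of states $\mathcal O$. The adversary may replace all transitions and rewards at these states, keeping rewards in $[0,1]$. The worst choice makes $\mathcal O$ absorbing with zero reward. With $\sigma_{\mathcal O}$ the hitting time of $\mathcal O$, the robust return is therefore
$$\mathcal J(\pi;\mathcal O)=(1-\gamma)\,\mathbb E\sum_{t<\sigma_{\mathcal O}}\gamma^t r(s_t,a_t).\tag{1}$$
A wall that merely blocks motion is covered by including its neighboring states in $\mathcal O$.

**Rooms.** We formalize open space as follows.

**Definition 2.1.** Let $n\ge2$ and $R\ge16$ be integers, let $\kappa\ge1$ satisfy $\kappa R\le H$, and let $Y$ be a nonempty finite set. Consider a set of states identified with $B(0,R)\times Y$. A state $s=(x,y)$ has *position* $x$ and *internal state* $y$, and we write $s+z=(x+z,y)$. It is *interior* if $|x|<R$. Two states of this set are *adjacent* if their positions are at distance at most $1$. The set is a *room* if:

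- **(R1) Locality.** Interior states have initial probability zero. Every possible transition that starts or ends at an interior state joins two adjacent states.
- **(R2) Slow variation.** For all interior $s,s+z$ and every action $a$,
$$|r(s+z,a)-r(s,a)|+\sum_{s'\text{ adjacent to }s}\big|P(s'+z\,|\,s+z,a)-P(s'|s,a)\big|\le \kappa|z|/R.$$
- **(R3) Controllability.** For adjacent interior $s,s'$, some policy started at $s$ hits $s'$ at a time $\sigma$ with $\mathbb E\gamma^\sigma\ge\gamma^\kappa$. By Jensen's inequality, $\mathbb E\sigma\le\kappa$ suffices.

An empty square of the MiniGrid task in [1], away from the start and the goal, satisfies (R1)–(R3) with $Y$ the four headings and $\kappa=6$. The definition also allows slipping, wind, smooth shaped rewards and finitely many gaits. Nothing is assumed about the rest of the MDP, and the regularizer is not told where the rooms are.

## 3 State Entropy and Robustness to Obstacles

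In this section we first bound the optimal state distribution pointwise. We then convert the bound into a robustness guarantee and show that the guarantee is nearly tight.

### 3.1 A Mean Value Inequality

Fix a room. Let $\nu(x)=\sum_y d^{\pi^*}(x,y)$, and define
$$T=\max\{R,\ H\,d^{\pi^*}(\text{room})\},\qquad \Lambda=\kappa|Y|\left(\frac{1+\tau\log A}{\alpha}+\log(SH)\right).$$
Thus $T\le H$ is the expected discounted time spent in the room, raised to $R$ if it is smaller.

**Theorem 3.1 (No bottlenecks in open space).** *There is $C=C(n)$ such that, in every room and for every $|x|\le R/2$,*
$$\nu(x)\le\Lambda^{C\log\log R}\,\frac{T}{H R^n}.$$

Spreading the time $T$ uniformly over the room would give density of order $T/(HR^n)$. To see the size of the remaining factor, take $\tau=0$ and $\alpha=\varepsilon/\log S$, so that $\pi^*$ is $\varepsilon$-optimal. If $\varepsilon,\kappa,|Y|$ are fixed and $S,H$ are polynomial in $R$, the factor is $\exp(O((\log\log R)^2))=R^{o(1)}$.

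The proof is in Appx. A.2. It uses the value function $U$ of the reward augmented with the entropy bonus, and has three steps.

1. A typical trajectory leaving a dense region can be replayed from any nearby position. This shows that, for some displacement $v$, the increment $U(s+v)-U(s)$ identifies dense regions up to a factor polynomial in $\Lambda$.
2. We test flow conservation against an exponential of this increment. This shows that the state distribution is almost invariant under the shift $v$, in an average that heavily favors dense regions.
3. High moments of the local density therefore barely grow when the resolution is doubled. Iterating over scales gives the pointwise bound.

### 3.2 Lower Bound on the Robust Return

**Theorem 3.2.** *Let $\mathcal O\subseteq\bigcup_i B(x_i,k_i)\times Y$, where the cubes lie in $B(0,R/2)$ and the $k_i\ge1$ are integers. Every stationary policy $\pi$ with $\mathcal F(\pi)\ge\mathcal F(\pi^*)-\delta$ satisfies*
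$$\mathcal J(\pi;\mathcal O)\ \ge\ \mathcal J(\pi)-\Lambda^{C\log\log R}\,\frac TR\sum_i\Big(\frac{k_i}R\Big)^{n-1}-\frac{2H\delta}\alpha .$$

The proof is in Appx. A.3. The adversary may choose the obstacle after seeing the policy, and the same policy satisfies the bound for every choice. The loss scales with the obstacle's cross-section relative to that of the room. Since $\mathcal F$ is concave in the occupancy measure, the required inverse-polynomial accuracy $\delta$ is attainable by convex programming when the model is known.

There is no conflict with [1, Theorem 4.1]. That result excludes an identity valid for all policies, whereas Theorem 3.2 is an inequality for near-maximizers.

### 3.3 Optimality and Comparison with Policy Entropy

Consider a locomotion task on the torus $(\mathbb Z/8R\mathbb Z)^n$. The agent starts at the origin and moves by one of $\pm e_1,\dots,\pm e_n$. The action $+e_1$ has reward $1$ and the others have reward $0$. The horizon is $H=MR$ for a fixed $M\ge\max\{n,16\}$. A cube is *admissible* if its radius is at most $R/2$ and its center is at distance at least $2R$ from the origin.

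**Theorem 3.3.** *Fix $n$, $M$ and $\varepsilon\in(0,1/4)$. The following hold for large $R$ and all integers $1\le k\le R/2$.*

1. *With $\alpha=\varepsilon/\log S$ and $\tau=0$, we have $\mathcal J(\pi^*)\ge1-\varepsilon$. Every admissible cube of radius $k$ reduces this return by at most $R^{o(1)}(k/R)^{n-1}$.*
2. *For every policy with return at least $3/4$, even a history-dependent one, some admissible cube of radius $k$ reduces its return by at least $c\,(k/R)^{n-1}$.*
3. *Suppose a policy uses the same action distribution at every state and has return at least $3/4$. Then some admissible cube of radius $\lceil\sqrt{MR}\rceil+1$ reduces its return to at most $8/M$. The policy-entropy-regularized optimum ($\alpha=0$) is state-independent on the states it visits, for every $\tau\ge0$.*

The proof is in Appx. A.4. State entropy thus tolerates an obstacle of radius $R^{0.99}$ with vanishing loss. At every temperature, policy entropy either has nominal return below $3/4$ or fails at radius $O(\sqrt R)$.

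Part 3 applies more widely. Any translation-invariant, contracting Bellman equation on this task has a constant fixed point, and hence a state-independent greedy policy. This includes homogeneous rectangular robust MDPs [6] and action-robust MDPs [7]. State entropy avoids this outcome because it depends on where the agent starts.

## 4 Limitations of the Guarantee

In this section we show that the guarantee does not extend to arbitrary MDPs, and we describe what is not proved.

### 4.1 Geometry Is Necessary

**Proposition 4.1.** *For all $\gamma\in(0,1)$ and integers $m,N\ge1$, there is an MDP with the following properties. Some policy has robust return at least $1-1/m$ against every single non-initial state. For $\tau=0$ and every $\alpha>0$, one such state reduces the return of $\pi^*$ to at most $1-\gamma+mN^{-\gamma}$.*

The example, given in Appx. A.5, has a narrow door leading to a large region. The entropy available behind the door attracts nearly every trajectory. State entropy creates no bottlenecks in open space, but it can favor one that the environment already contains.

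### 4.2 What Remains Open

The constant $C$ in our proof is large, so the results describe scaling with $R$ and give no numerical certificate for small grids. We do not know whether the factor $\log\log R$ can be removed from the exponent. We also do not determine the optimal dependence on $\alpha$. Finally, the theorems concern finite MDPs and the exact entropy of the full state, rather than nearest-neighbor estimates of a feature entropy.

## 5 Related Works

**Regularization and robustness.** The closest work is [1], which supplies the question and the objective. Its kernel bound builds on Eysenbach and Levine [3], whose uncertainty set also depends on the policy. Derman et al. [5] treat rectangular uncertainty through a value-dependent regularizer. The first-order conditions in Appx. A.1 are the standard convex duality behind [1, 2, 4].

**Coupled uncertainty and interdiction.** An obstacle of unknown location defines a non-rectangular uncertainty set. Such sets are hard in general [6] and are generally incompatible with dynamic programming [8]. Kumar et al. [9] analyze small $L_p$ balls, which do not contain hard obstacles. Randomizing over paths against deletions is studied in network interdiction [10, 11]. These works optimize against a specified adversary, while we bound the robustness of a policy computed without one.

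**Regularity of congested flows.** State-entropy-regularized control is a mean-field game with logarithmic congestion cost [12]. In the continuum, Evans [13] studies the dual exponential functional. Density bounds are proved by Lavenant and Santambrogio [14] and by Porretta [15]. Those results concern deterministic, fully actuated motion with smooth, strictly convex Hamiltonians. Finite MDPs have nonsmooth Hamiltonians, noise and internal states, and we know of no earlier pointwise bound in this setting.

Our proof borrows three general ideas. Comparing a solution with its translates is standard, and is used for mean-field games in [16]. Passing from high moments to a supremum goes back to Moser [17]. Proving regularity only above a microscopic scale follows the approach of homogenization theory [18]. The new ingredient is the use of long increments of the value function, calibrated by one replayed trajectory, as weights that locate dense regions.

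## 6 Conclusion

We proved that state entropy regularization creates no bottlenecks in open space. It therefore protects against arbitrary local changes of the dynamics, with nearly optimal dependence on their size and with no knowledge of their location. Policy entropy does not have this property. This gives an asymptotic explanation of the obstacle experiments in [1], and the door example shows where the explanation stops.

## A Proofs

### A.1 Optimality conditions

Write $d=d^{\pi^*}$ and $\pi_s=\pi^*(\cdot|s)$. Discard the states that no policy can reach. For an action distribution $\mu$ and a function $\varphi$ on states, set
$$r_\tau(s,\mu)=\sum_a\mu(a)r(s,a)+\tau\mathcal H(\mu),\qquad P_\mu\varphi(s)=\sum_{a,s'}\mu(a)P(s'|s,a)\varphi(s'),\qquad \Delta_\mu\varphi=P_\mu\varphi-\varphi .$$

The state-action occupancies of stationary policies form a convex set, on which $\mathcal F-\alpha\mathcal H(d^\pi)$ is bounded and concave. We claim $d>0$ everywhere. Otherwise, mixing in the uniform policy's occupancy with a small weight $t$ would gain entropy of order $t\log(1/t)$ at a cost $O(t)$.

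Now mix in the occupancy of any stationary $\pi$ and differentiate the state entropy at $t=0$. Optimality gives
$$\sum_s d^\pi(s)\big[r_\tau(s,\pi(\cdot|s))-\alpha\log d(s)\big]\le\mathcal F(\pi^*),\tag{2}$$
with equality for $\pi^*$. So $\pi^*$ is optimal in the MDP whose actions are the distributions $\mu$ and whose reward is $r_\tau/\alpha-\log d\ge0$.

Let $U\ge0$ be the unnormalized optimal value function of that MDP, and put
$$G(s,\mu)=r_\tau(s,\mu)/\alpha+\gamma P_\mu U(s)-U(s).$$
Since $\pi^*$ is optimal and visits every state, Bellman's equation gives
$$G(s,\mu)\le\log d(s)\quad\text{for all }\mu,\qquad G(s,\pi_s)=\log d(s).\tag{3}$$

### A.2 Proof of Theorem 3.1

Fix $\bar x$ with $|\bar x|\le R/2$. We may assume $\nu(\bar x)>T/(HR^n)$. Then some $\bar s=(\bar x,y)$ has $d(\bar s)\ge1/(SH)$, and by (R3) all interior states are reachable.

Let $\lambda$ be a power of two with $32\Lambda\le\lambda<64\Lambda$. Since $\log(SH)>9$, we have
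$$\kappa+2\le\lambda,\qquad |Y|\le\lambda,\qquad (2R+1)^n\le S\le e^\lambda,\qquad \lambda\le\Lambda^3.$$
We also use $\gamma^H\ge1/4$ throughout.

**The value function is Lipschitz.** Let $\bar d$ be the state distribution of $\pi^*$ started at $\bar s$, and let $\sigma$ be the hitting time of $\bar s$. The strong Markov property gives $d\ge\mathbb E[\gamma^\sigma]\,\bar d\ge d(\bar s)\,\bar d$. Hence
$$(1-\gamma)U(\bar s)=\sum_s\bar d(s)\Big[\frac{r_\tau(s,\pi_s)}\alpha-\log d(s)\Big]\le\frac{1+\tau\log A}\alpha+\log S+\log(SH)\le\frac{2\Lambda}\kappa .$$

The rewards defining $U$ are nonnegative, so (R3) implies $U(s)\ge\gamma^\kappa U(s')$ for adjacent interior states. Chain at most $2R$ such inequalities and use $\gamma^{-2\kappa R}\le16$. This gives $(1-\gamma)U\le\lambda/\kappa$ on the interior. For adjacent interior states it follows that $U(s')-U(s)\le(1-\gamma^\kappa)U(s')\le\lambda$. Therefore, on the interior,
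$$|U(x,y)-U(x',y')|\le\lambda\max\{1,|x-x'|\}.\tag{4}$$

**Translation and conservation.** Write $\varphi^z(s)=\varphi(s+z)$. Let $s$ and $s+z$ have positions in $B(0,R-2)$. By (R2),
$$|\Delta_\mu\varphi(s+z)-\Delta_\mu\varphi^z(s)|\le\frac{\kappa|z|}R\max_{s'\text{ adjacent to }s}|\varphi^z(s')-\varphi^z(s)|.\tag{5}$$
The quantity $G(s+z,\mu)-G(s,\mu)-\Delta_\mu(U^z-U)(s)$ equals
$$\frac{r_\tau(s+z,\mu)-r_\tau(s,\mu)}\alpha+\gamma\big[\Delta_\mu U(s+z)-\Delta_\mu U^z(s)\big]-(1-\gamma)P_\mu(U^z-U)(s).$$
By (R2), (4) and (5), the three terms are at most $\lambda|z|/R$, $\kappa\lambda|z|/R$ and $\lambda|z|/R$ in absolute value. Thus
$$\big|G(s+z,\mu)-G(s,\mu)-\Delta_\mu(U^z-U)(s)\big|\le\lambda^2|z|/R.\tag{6}$$

Interior states have no initial mass. For $\varphi$ supported on them, the flow equation for $d$ therefore gives
$$\sum_s d(s)\,\Delta_{\pi_s}\varphi(s)=\frac{1-\gamma}\gamma\sum_s d(s)\varphi(s),\qquad\text{where }0\le\frac{1-\gamma}\gamma\le\frac2R .\tag{7}$$

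**Setup at one scale.** Let $b=\lambda^{C_0}$, where the integer $C_0=C_0(n)\ge4$ is chosen in Lemma A.3. Until then, no constant $C$ depends on $C_0$. We work in the window $\mathcal W=B(\bar x,R/\lambda^2)$.

For a power of two $h$, an *$h$-cell* is a set $hm+\{0,\dots,h-1\}^n$ with $m\in\mathbb Z^n$. Let $D_h(x)$ be the average of $\nu$ over the $h$-cell containing $x$.

For the next three lemmas, fix an integer $p\ge1$ and a power of two $h\ge b^p$. Put
$$\ell=\lambda h,\qquad w=b^ph,$$
and fix a cube $B(o,\varrho)$ with $B(o,\varrho+2w)\subseteq\mathcal W$. In particular $\ell\le w\le R/\lambda^2$ and $p\le\lambda$. All positions used below lie within $6R/\lambda^2$ of $\bar x$, so (4)–(7) apply.

Define
$$D^*(x)=\sum_{|m|\le2\lambda}D_h(x+hm).$$
This function is constant on $h$-cells. The number $h^nD^*(x)$ is the total mass within distance $2\ell$ of the cell of $x$.

For $|v|\le2\ell$, define
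$$g_v(s)=\frac{U(s+v)-U(s)}\ell,\qquad f_v(s)=g_v(s)+\min_{(x',y')\in\mathcal W\times Y}\big[\log D^*(x')-g_v(x',y')\big].$$
Thus $f_v$ differs from $g_v$ by a constant, and
$$e^{f_v(x,y)}\le D^*(x)\quad\text{on }\mathcal W\times Y.\tag{8}$$
The first lemma is a converse to (8).

**Lemma A.1 (Increments detect density).** *For each $h$-cell $q\subseteq\mathcal W$ there is $V\in\mathbb Z^n$ with $|V|\le\ell$ such that $e^{f_v(s)}\ge\lambda^{-C}D_h(q)$ for all $s\in q\times Y$ and all $|v-V|\le h$.*

*Proof.* Draw $s_0$ from $d$ conditioned on $q\times Y$, and run $\pi^*$ for $\ell$ steps. Write $x_t$ for the position of $s_t$.

Iterating the flow equation gives
$$\mathbb P(s_t=s)\le\frac{\gamma^{-t}d(s)}{h^nD_h(q)}.$$
For $t\le\ell$ we have $\gamma^{-t}\le4$, and $s_t$ takes at most $|Y|(3\ell)^n$ values. Hence $\mathbb E[1/d(s_t)]\le4|Y|(3\lambda)^n/D_h(q)$. By the inequalities of Markov and Jensen, with probability at least $1/2$,
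$$\beta:=\frac1\ell\sum_{t<\ell}\log d(s_t)\ge\log D_h(q)-\log\big(8|Y|(3\lambda)^n\big).\tag{9}$$

For each fixed $|z|\le3R/\lambda^2$, the variable
$$Z_z=U^z(s_\ell)-U^z(s_0)-\sum_{t<\ell}\Delta_{\pi_{s_t}}U^z(s_t)$$
is a sum of $\ell$ martingale differences bounded by $2\lambda$. Azuma's inequality gives $\mathbb P(|Z_z|>\ell)\le2e^{-\ell/(8\lambda^2)}$. There are at most $e^\lambda$ values of $z$, and $\ell\ge\lambda^5$, so these probabilities sum to less than $1/2$. Fix one trajectory that satisfies (9) and has $|Z_z|\le\ell$ for all such $z$. Set $V=x_\ell-x_0$.

We now replay this trajectory with offset $z$. By (3), (6) and the bounds on $Z_z$ and $Z_0$,
$$\begin{aligned}\frac1\ell\sum_{t<\ell}\log d(s_t+z)&\ge\frac1\ell\sum_{t<\ell}G(s_t+z,\pi_{s_t})\\&\ge\beta+\frac{U(s_\ell+z)-U(s_0+z)}\ell-\frac{U(s_\ell)-U(s_0)}\ell-5.\end{aligned}\tag{10}$$

Let $s\in q\times Y$, $|v-V|\le h$ and $s'=(x',y')\in\mathcal W\times Y$. Take $z\in x'-x_0+\{0,\dots,h-1\}^n$. By (4) and $\ell=\lambda h$, the first fraction in the last line of (10) is within $3$ of $g_v(s')$. Likewise, the second is within $3$ of $g_v(s)$.

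For each $t$, the $h^n$ states $s_t+z$ are distinct and lie within distance $2\ell$ of $x'$. Averaging (10) over $z$ and applying Jensen's inequality therefore yields
$$\log D^*(x')\ge\beta+g_v(s')-g_v(s)-11 .$$
This holds for every $s'$, so $f_v(s)\ge\beta-11$. The claim follows from (9). ∎

Let $\Omega$ be the union of the $h$-cells that meet $B(o,\varrho)$. Let $\Omega'=\Omega+B(0,w)$, which is also a union of $h$-cells. Put
$$I=\sum_{x\in B(o,\varrho+2w)}D_h(x)^{p+1}.$$
For $|v|\le2\ell$ we have
$$\sum_{s\in\Omega'\times Y}e^{pf_v(s)}\big(d(s)+d(s+v)\big)\le2\sum_{x\in\Omega'}D^*(x)^{p+1}\le2(4\lambda+1)^{n(p+1)}I\le\lambda^{Cp}I.\tag{11}$$
The first inequality follows from (8) by summing cell by cell. The second is Minkowski's inequality, together with $h+w+2\ell\le2w$.

**Lemma A.2 (Weighted shift invariance).** *For every $|v|\le2\ell$,*
$$\sum_{s\in\Omega\times Y}e^{pf_v(s)}\,|d(s+v)-d(s)|\le\lambda^{Cp}\,b^{-p/2}\,I .$$

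*Proof.* Put
$$E=e^{pf_v},\qquad \varphi(x,y)=\Big(1-\frac{\operatorname{dist}(x,\Omega)}w\Big)_+E(x,y),\qquad \eta=\frac{p^2}{h^2}+\frac1w+\frac{p\lambda^2}R .$$
By (R1), $\Delta_\mu\varphi$ vanishes outside $\Omega'\times Y$. All sums in this proof are over that set.

For adjacent states, (4) gives $|f_v(s')-f_v(s)|\le2/h\le1/p$. The cutoff is $1/w$-Lipschitz, so Taylor's formula gives
$$\varphi(s')-\varphi(s)=p\,\varphi(s)\big(g_v(s')-g_v(s)\big)+O\big((p^2/h^2+1/w)E(s)\big).\tag{12}$$
Take expectations over $s'$ and apply (6) with $z=v$. For every $\mu$,
$$\Delta_\mu\varphi(s)=\frac p\ell\,\varphi(s)\big[G(s+v,\mu)-G(s,\mu)\big]+O(\eta E(s)).\tag{13}$$
Let $L(s)=\log d(s+v)-\log d(s)$. By (3), the bracket in (13) is at most $L(s)$ when $\mu=\pi_s$. It is at least $L(s)$ when $\mu=\pi_{s+v}$.

Apply (7) to $\varphi$. The right side of (7) is nonnegative, so (13) gives
$$\frac p\ell\sum_s d(s)\varphi(s)L(s)\ge-C\eta\sum_s d(s)E(s).\tag{14}$$

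Next apply (7) to $\varphi^{-v}$ and reindex the sum:
$$\sum_s d(s+v)\,\Delta_{\pi_{s+v}}\varphi^{-v}(s+v)\le\frac2R\sum_s d(s+v)E(s).$$
By (12), the increments of $\varphi$ at $s$ are $O(pE(s)/h)$. So (5) allows us to replace $\Delta_{\pi_{s+v}}\varphi^{-v}(s+v)$ by $\Delta_{\pi_{s+v}}\varphi(s)$, with error $O(\kappa\lambda pE(s)/R)=O(\eta E(s))$. Then (13) gives
$$\frac p\ell\sum_s d(s+v)\varphi(s)L(s)\le C\eta\sum_s d(s+v)E(s).\tag{15}$$

Since $h\ge b^p$, $w=b^ph\le R$ and $p\le\lambda$, we have $\ell\eta/p\le3\lambda^3b^{-p}$. Subtract (14) from (15) and use (11):
$$\sum_s\varphi(s)\big(d(s+v)-d(s)\big)L(s)\le\lambda^{Cp}b^{-p}I .$$
Every term on the left is nonnegative, and $\varphi=E$ on $\Omega\times Y$. Positive numbers $u,u'$ satisfy $(u'-u)^2\le(u+u')(u'-u)\log(u'/u)$. The Cauchy–Schwarz inequality and (11) finish the proof. ∎

**Lemma A.3 (Doubling the resolution).** *If $C_0$ is large enough, depending only on $n$, then*
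$$\sum_{x\in B(o,\varrho)}D_{h/2}(x)^{p+1}\le2\sum_{x\in B(o,\varrho+2w)}D_h(x)^{p+1}.$$

*Proof.* Let $q\subseteq\Omega$ be an $h$-cell, and take $V$ from Lemma A.1. Every number $u$ satisfies $\sum_{x\in q}|\nu(x)-D_h(q)|\le2\sum_{x\in q}|\nu(x)-u|$. Average this over $u=\nu(x')$ with $x'\in q+V$. For $x\in q$, the shift $v=x'-x$ satisfies $|v-V|\le h$. Lemma A.1 therefore gives
$$D_h(q)^p\sum_{x\in q}|\nu(x)-D_h(q)|\le\frac{\lambda^{Cp}}{h^n}\sum_{|v|\le2\ell}\ \sum_{s\in q\times Y}e^{pf_v(s)}|d(s+v)-d(s)| .$$
There are at most $(5\lambda h)^n$ shifts. Summing over $q$ and applying Lemma A.2, we obtain
$$\sum_\Omega D_h^p\,|\nu-D_h|\le\lambda^{Cp}b^{-p/2}I .$$

Since $D_{h/2}\le2^nD_h$, the mean value theorem gives
$$D_{h/2}^{p+1}\le D_h^{p+1}+(p+1)2^{np}D_h^p\,|D_{h/2}-D_h| .$$
On each $h$-cell, $\sum|D_{h/2}-D_h|\le\sum|\nu-D_h|$. Hence $\sum_\Omega D_{h/2}^{p+1}\le(1+\lambda^{Cp}b^{-p/2})I$. Choose $C_0\ge2C$. ∎

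**Iteration over scales.** Let $N=\lfloor\log_bR\rfloor$. If $N\le3$, then $\nu(\bar x)\le T/H\le b^{4n}T/(HR^n)$ and the theorem holds. Assume $N\ge4$.

Let $j,p$ be integers with $1\le p\le j/2$ and $j+p\le N-1$. Let $B(x,5R/b)\subseteq\mathcal W$. Starting from $B(x,b^{j-p})$, apply Lemma A.3 with $h=2b^{j-p},4b^{j-p},\dots,b^j$. The factors $2$ multiply to $b^p$, and the radius stays below $5b^{j+p}\le5R/b$. The initial cube contains the $b^{j-p}$-cell of $x$, so
$$b^{n(j-p)}D_{b^{j-p}}(x)^{p+1}\le b^p\,(11b^{j+p})^n\max_{B(x,5R/b)}D_{b^j}^{p+1}.$$
Taking $(p+1)$-th roots gives a bound whose constant does not depend on $p$:
$$D_{b^{j-p}}(x)\le b^{3n+1}\max_{B(x,5R/b)}D_{b^j}.\tag{16}$$

Start from $j=N-2$. Repeatedly replace $j$ by $j-p$, where $p=\min\{\lfloor j/2\rfloor,\,N-1-j\}$, until $j=1$. Each step either doubles $N-1-j$ or replaces $j$ by $\lceil j/2\rceil$. The number of steps is therefore at most $2\log_2N+1\le\lambda$.

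Chain (16) along this sequence, beginning at $\bar x$ on the finest scale. The total displacement is at most $5\lambda R/b\le R/\lambda^2$, so all cubes stay in $\mathcal W$. At the two ends,
$$\nu(\bar x)\le b^nD_b(\bar x),\qquad \max_{\mathcal W}D_{b^{N-2}}\le\frac{T}{H\,b^{n(N-2)}}\le b^{3n}\frac T{HR^n}.$$
Thus $\nu(\bar x)\le b^{C\log N}\,T/(HR^n)$. Since $N\le\log R$ and $b\le\Lambda^{3C_0}$, the theorem follows. ∎

### A.3 Proof of Theorem 3.2

Let $\partial$ be the set of states $(x,y)$ with $|x-x_i|=k_i$ for some $i$. By (R1), a trajectory visits $\partial$ no later than it visits $\mathcal O$. By (1),
$$\mathcal J(\pi)-\mathcal J(\pi;\mathcal O)\le\mathbb E\gamma^{\sigma_\partial}\le H\,d^\pi(\partial).$$

The left side of (2) equals $\mathcal F(\pi)+\alpha\,\mathrm{KL}(d^\pi\|d)$. Hence
$$\sum_s\Big(\sqrt{d^\pi(s)}-\sqrt{d(s)}\Big)^2\le\mathrm{KL}(d^\pi\|d)\le\delta/\alpha ,$$
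and so $d^\pi(\partial)\le2d(\partial)+2\delta/\alpha$.

The set $\partial$ contains at most $2n\sum_i(3k_i)^{n-1}$ positions. Apply Theorem 3.1 to each, and absorb the constant by increasing $C$. ∎

### A.4 Proof of Theorem 3.3

*Part 1.* The optimal return is $1$ and the nominal cost is at most $\alpha\log S=\varepsilon$. The cube of radius $R$ around an admissible center is a room with $|Y|=1$ and $\kappa=n$. We have $T/R\le M$ and $\Lambda=O(\log R)$. Apply Theorem 3.2 with $\delta=0$.

*Part 2.* Let $\sigma$ be the first time at distance $2R$ from the origin. Let $u_t\in[-2R,2R]$ be the first coordinate at time $\min\{t,\sigma\}$. For $t<\sigma$, the reward is at most $(1+u_{t+1}-u_t)/2$. Summation by parts gives
$$\sum_t\gamma^t(u_{t+1}-u_t)=(1-\gamma)\sum_t\gamma^tu_{t+1}\le2R .$$
The return collected before $\sigma$ is thus at most $1/2+R/H\le5/8$. At least $1/8$ is collected from time $\sigma$ onward.

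Cover $\{|x|=2R\}$ by at most $C(R/k)^{n-1}$ cubes of radius $k$ centered on this set. They are admissible. For one of them, the trajectories that lie in it at time $\sigma$ contribute at least $c(k/R)^{n-1}$ to the later return. By (1), an obstacle on that cube removes this contribution.

*Part 3.* The steps are independent and identically distributed, and equal $+e_1$ with probability at least $3/4$. Their mean $u$ therefore has first coordinate in $[1/2,1]$. Let $X$ be the sum of the first $4R$ steps. Then $\mathbb E\|X-4Ru\|_2^2\le4R$, so
$$\mathbb P\big(|X-4Ru|>\sqrt{MR}\big)\le4/M .$$
Center the cube at a lattice point nearest to $4Ru$. Its first coordinate lies in $[2R,4R]$, so the cube is admissible for large $R$. With probability at least $1-4/M$ it is hit by time $4R$. In that case the return collected is at most $4R/H=4/M$. The robust return is therefore at most $8/M$.

When $\alpha=0$, the objective is $\mathbb E_{s\sim d^\pi}[\pi(e_1|s)+\tau\mathcal H(\pi(\cdot|s))]$. The bracket has a unique maximizer, which does not depend on $s$. Every optimal policy uses it at every visited state. ∎

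### A.5 Proof of Proposition 4.1

Let all rewards equal $1$. From the initial state, the agent moves either to one of $m$ absorbing states or to a door. From the door it moves to one of $N$ further absorbing states, uniformly at random. The policy that chooses uniformly among the first $m$ states loses at most $1/m$ to any single non-initial state.

Every policy has nominal return $1$, so $\pi^*$ maximizes the state entropy. Let $\theta$ be its probability of choosing the door. We have $0<\theta<1$ by Appx. A.1. By strict concavity, the first $m$ states each have mass $\gamma(1-\theta)/m$. The door has mass $\gamma(1-\gamma)\theta$, and each state behind it has mass $\gamma^2\theta/N$. Setting the derivative of the entropy to zero gives
$$\frac{1-\theta}m=\theta\,(1-\gamma)^{1-\gamma}\gamma^\gamma N^{-\gamma}\le N^{-\gamma}.$$
An obstacle at the door leaves return $1-\gamma+\gamma(1-\theta)\le1-\gamma+mN^{-\gamma}$. ∎
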